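# Per-Step Anytime Valid Conformal Prediction under Bounded Drift: Sharp Limits and the Value of Old Data

Claude

*Autonomous unpublished manuscript*

## Abstract

On a streaming time series, one would like every prediction set to have a true miscoverage rate of at most $\alpha$, with high probability and uniformly over time. Fang (2026) shows that bounded sets cannot achieve this under arbitrary distributional shifts. We determine how far this impossibility extends. We consider procedures that threshold a nonconformity score using the last $t^\beta$ scores, when the conditional law of the score moves by at most a known amount $\epsilon_t$ per step in Kolmogorov distance.

If $\epsilon_t\log t\to c$, a valid procedure can keep its miscoverage rate away from zero on continuous IID scores if and only if $c<\infty$ and $(1-\beta)c<\alpha+(1-\alpha)\log(1-\alpha)$. If $\epsilon_t=t^{-\gamma}$ with $0<2\gamma/3<\beta\le1$, we find the exact leading constant of the smallest possible margin below $\alpha$ on such scores. With unrestricted look-back, the margin is $\{\kappa(6-4\gamma)\alpha(1-\alpha)\epsilon_t\log t\}^{1/3}$. Here $\kappa=1/2$ if validity is required for dependent data, and $\kappa=3-2\sqrt2$ if it is required only for independent data. A union bound over time cannot go below $\kappa=1$. The constant decreases strictly in $\beta$, even when the additional scores are so old that the drift bound no longer relates their law to the present one.

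## 1 Introduction

On a streaming time series, a prediction set is acted upon when it is issued. An operator who schedules reserves, or a monitor that flags a patient, relies on the present set and gains little from the reliability of earlier ones. Let $\nu_t$ be the true miscoverage rate at time $t$, i.e., the probability that the set misses given the past. For fixed $\alpha,\delta\in(0,1)$, the natural requirement is the *per-step guarantee*
$$\mathbb P(\forall t\ge1:\ \nu_t\le\alpha)\ge1-\delta. \tag{1}$$

Fang (2026, Proposition 3.1) proves that no procedure with bounded sets satisfies (1) under arbitrary shifts, and controls running and rolling averages of $\nu_t$ instead. The counterexample moves the whole distribution in one step. That paper leaves open what can be gained by limiting the size of the shifts, and how conservative an anytime valid procedure has to be. We answer both questions for the per-step guarantee, when a bound on the drift is known and conservativeness is measured on IID data.

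**Related Literature.** The guarantee (1) is available for IID data (Howard and Ramdas, 2022; Scharfstein and Kuchibhotla, 2026) and for shifts with known importance weights (Hultberg et al., 2026a). Without such assumptions, existing methods control time averages, either realized (Gibbs and Candès, 2021) or conditional (Mineiro and Howard, 2023; Hultberg et al., 2026b; Fang, 2026). Gui et al. (2026) and Liu (2026) prove lower bounds on the cost of enforcing realized coverage.

The closest work concerns gradual drift. For independent data that drift by $\epsilon$ per step, Han et al. (2024) obtain a coverage error of order $\epsilon^{1/3}$ at a fixed time, up to logarithms and without knowing $\epsilon$. Liang et al. (2026) determine the minimax cumulative coverage error for independent data, also up to logarithms, using drift detection to discard stale scores. The cube-root rate is familiar from learning theory (Barve and Long, 1997). These results do not give the threshold for (1) or its leading constant. To our knowledge, both are new, as is their dependence on look-back and on temporal dependence.

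**Targets and Inferential Goals.** We require (1) for every process whose conditional score distribution drifts by at most $\epsilon_t$ per step. Subject to this, we ask how large $\nu_t$, and hence how small the prediction set, can be when the scores happen to be IID. Honest confidence intervals are known to pay for the worst case even at flat functions (Low, 1997). We compute this price for procedures that use the last $t^\beta$ scores.

**Methods.** A failure occurs when the miss probability of a threshold climbs above $\alpha$ unnoticed. A single climb rarely goes unnoticed, so a process must climb many times to cause a failure. Under bounded drift, a climb cannot be undone at once, and it leaves excess misses behind. Our procedure audits the past for these traces and pays only for the climbs that could have escaped the audit. The idea is related to estimating the number of true nulls (Storey, 2002) and to adaptive error spending (Tian and Ramdas, 2021).

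Our lower bounds plant climbs just too sparsely to be detected. They use sparse mixtures (Ingster, 1997; Donoho and Jin, 2004), a Hellinger calculation as in Cai and Wu (2014), and the triangular perturbations of sup-norm estimation (Korostelev, 1993). For dependent data, the new ingredient is to abandon each climb at a stopping time that keeps the second moment of its likelihood ratio small.

**Paper Structure.** Section 2 reviews rolling calibration under drift. Section 3 gives the set-up and the exact range of the impossibility (Theorem 3.1). Section 4 gives the optimal margin (Theorem 4.1) and the two lemmas behind both theorems. Section 5 concludes. Derivations and proofs are in Appendices A and B.

## 2 Warmup: Conformal Prediction under Drift

Let $R_t$ be the nonconformity score of the observation $(X_t,Y_t)$, for instance $R_t=|Y_t-\hat f(X_t)|$. The prediction set at time $t$ contains the responses whose score is at most a threshold $q_t$. The choice $q_t=\infty$ is an *abstention*. For a filtration $(\mathcal F_t)$ to which the scores are adapted, let
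$$G_t(x)=\mathbb P(R_t>x\mid\mathcal F_{t-1}),\qquad \nu_t=G_t(q_t).$$

**Definition 2.1 (Drift classes).** Given positive numbers $\epsilon_t$, the class $\mathcal P_{\rm dep}$ contains all score processes with
$$\sup_x|G_t(x)-G_{t-1}(x)|\le\epsilon_t\quad\text{almost surely, for all }t\ge2. \tag{2}$$
The subclass $\mathcal P_{\rm ind}$ contains those for which every $G_t$ is deterministic, so that the scores are independent.

Rolling calibration uses the last $m<t$ scores through
$$\widehat G_{t,m}(x)=\frac1m\sum_{s=t-m}^{t-1}\mathbf 1\{R_s>x\},\qquad \widehat Q_{t,m}(p)=\inf\{x:\widehat G_{t,m}(x)\le p\}.$$
Under (2), with probability at least $1-2t^{-2}$, every $p\in(0,1)$ satisfies
$$p-\omega_{t,m}\le G_t\big(\widehat Q_{t,m}(p)\big)\le p+\omega_{t,m},\qquad \omega_{t,m}=\sqrt{\frac{\log t}{m}}+\sum_{s=t-m+1}^t\epsilon_s. \tag{3}$$
The first inequality requires $G_t$ to be continuous. See Appendix A.1 for the derivation.

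For regular drift sequences, balancing the two terms of $\omega_{t,m}$ gives a margin of order $(\epsilon_t\log t)^{1/3}$. If $\epsilon_t=t^{-\gamma}$ with $\gamma<3/2$, the corresponding window has length $t^{2\gamma/3+o(1)}$. This calculation suggests that much older scores are useless. We show that they are not.

## 3 Set-up

A *procedure* specifies each $q_t\in[-\infty,\infty]$ as a measurable function of $R_1,\dots,R_{t-1}$. With a pre-fitted model, this covers Adaptive Conformal Inference (Gibbs and Candès, 2021) and both algorithms of Fang (2026).

A procedure is *valid* for a class if (1) holds under every process in the class. It has *look-back exponent* $\beta\in(0,1]$ if, for all large $t$, $q_t$ depends only on $t$ and the last $\lceil t^\beta\rceil$ scores. The value $\beta=1$ imposes no restriction.

### 3.1 Inferential Goals

We call a process *stable* if every $G_t$ is continuous and (2) holds with some deterministic $\epsilon_t'=o(\epsilon_t)$ in place of $\epsilon_t$. Every continuous IID law is stable.

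**Definition 3.1.** Fix a class and an exponent $\beta$. A deterministic sequence of levels $(p_t)$ is

1. *attainable* if some valid procedure with look-back exponent $\beta$ has $\mathbb P(\nu_t\ge p_t)\to1$ under every stable process;
2. *excluded* if every valid procedure with look-back exponent $\beta$ satisfies, under every continuous IID law,
$$\limsup_{\tau\to\infty}\frac1\tau\sum_{t=1}^\tau\mathbb P(\nu_t\ge p_t)\le\delta.$$

Exclusion is stronger than non-attainability. In particular, it applies to procedures that are tailored to the IID law under which they are evaluated.

### 3.2 A Sharp Impossibility Result

Let
$$\psi(\alpha)=-\int_0^\alpha\log(1-s)\,ds=\alpha+(1-\alpha)\log(1-\alpha).$$

**Theorem 3.1.** Suppose that $\epsilon_t\log t\to c\in[0,\infty]$, and let $\beta\in(0,1]$. For both $\mathcal P_{\rm dep}$ and $\mathcal P_{\rm ind}$:

1. if $c=\infty$, or if $c<\infty$ and $(1-\beta)c\ge\psi(\alpha)$, then every constant level $p>0$ is excluded;
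2. if $c<\infty$ and $(1-\beta)c<\psi(\alpha)$, then some constant level $p>0$ is attainable.

Part (1) shows that the obstacle found by Fang (2026) needs neither jumps nor dependence. For example, validity against the vanishing drift $\epsilon_t=(\log t)^{-1/2}$ forces the threshold, on IID Gaussian residuals, above any fixed bound for an expected long-run fraction of at least $1-\delta$ of the time.

Part (2) shows that the range in Part (1) cannot be enlarged. Look-back multiplies the tolerable drift by $1/(1-\beta)$, and unrestricted look-back tolerates every finite $c$. The procedure in Part (2) abstains when it suspects drift.

## 4 Theory and Methods

We now turn to drift that is slow enough for the margin to vanish. Let $\sigma^2=\alpha(1-\alpha)$ and, for $\lambda\in(0,1]$, define
$$\kappa_{\rm dep}(\lambda)=1-\frac\lambda2,\qquad 
\kappa_{\rm ind}(\lambda)=\begin{cases}1-\lambda,&\lambda\le2/3,\\[2pt] \big(\sqrt{2\lambda}-\sqrt{2\lambda-1}\big)^2,&\lambda>2/3.\end{cases}$$

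**Theorem 4.1.** Let $(\epsilon_t)$ be regularly varying with index $-\gamma$, where $0\le\gamma<3/2$, and suppose that $\epsilon_t\log t\to0$. For $\beta\in(2\gamma/3,1]$, put
$$\lambda=\frac{3\beta-2\gamma}{3-2\gamma},\qquad \Delta_t=\{(6-4\gamma)\sigma^2\epsilon_t\log t\}^{1/3}.$$
Let $\kappa=\kappa_{\rm dep}(\lambda)$ for the class $\mathcal P_{\rm dep}$ and $\kappa=\kappa_{\rm ind}(\lambda)$ for $\mathcal P_{\rm ind}$. Then:

1. if $0<b<\kappa^{1/3}$, the levels $\alpha-b\Delta_t$ are excluded;
2. if $b>\kappa^{1/3}$, the levels $\alpha-b\Delta_t$ are attainable;
3. the procedure in Part (2) can be chosen so that it never abstains after a deterministic time $t_0$ and, for a constant $C$ and every process in the class with continuous $G_t$,
$$\mathbb P(\forall t\ge t_0:\ \alpha-C\Delta_t\le\nu_t\le\alpha)\ge1-\delta.$$

Parts (1) and (2) identify the optimal margin as $\kappa^{1/3}\Delta_t$. Some values of $\kappa^{1/3}$ are as follows.

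| | $\lambda\downarrow0$ | $\lambda=1/3$ | $\lambda=2/3$ | $\lambda=1$ |
|---|---|---|---|---|
| $\mathcal P_{\rm dep}$ | 1 | 0.941 | 0.874 | 0.794 |
| $\mathcal P_{\rm ind}$ | 1 | 0.874 | 0.693 | 0.556 |

If $\beta>\gamma$, the drift allowed over $t^\beta$ steps tends to infinity, so (2) does not relate the law of the oldest scores to $G_t$. Both constants nevertheless decrease strictly up to $\beta=1$. Part (3) shows that the margin keeps the same order when the process drifts at the full permitted rate.

The next result shows that fixed-time guarantees combined by a union bound cannot obtain these gains, whatever their look-back.

**Proposition 4.1.** Let $(\epsilon_t)$ be as in Theorem 4.1, and suppose that a procedure satisfies $\sum_t\sup_{P\in\mathcal P_{\rm ind}}P(\nu_t>\alpha)<\infty$. Then, for every $b\in(0,1)$ and every continuous IID law, $\tau^{-1}\sum_{t\le\tau}\mathbb P(\nu_t\ge\alpha-b\Delta_t)\to0$.

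Both the upper and the lower bounds divide time into *epochs* $[T_j,T_{j+1})$, where $T_1=3$ and $T_{j+1}=T_j+\lceil T_j^\beta/\log T_j\rceil$. We write $I$ for a generic epoch and $T$ for its first time point. Limits are taken as $T\to\infty$. Since $O(D^{1-\beta}\log D)$ epochs start in $[D,2D)$,
$$\sum_jT_j^{\beta-1-\eta}<\infty\quad\text{for every }\eta>0. \tag{4}$$

### 4.1 Upper Bounds by Auditing

In each epoch, the procedure uses a level $p\in(0,\alpha)$, a height $h\in[0,\alpha-p)$, a grid spacing $g\in\mathbb N$ and a calibration size $m\in\mathbb N$. For the class $\mathcal P_{\rm ind}$, we take $h=0$. Put
$$\epsilon=\max_{|t-T|\le|I|}\epsilon_t,\qquad \ell=\Big\lfloor\frac{\alpha-p-h}{\epsilon}\Big\rfloor-g,\qquad n=\Big\lceil\frac{2(\alpha-p)}{\epsilon}\Big\rceil.$$
We require $\ell\ge1$ and $m+n\le|I|\le T^\beta/3$. Our choices will satisfy this in all late epochs.

The *grid points* are the times $v=T-\ell+jg$, $j\ge0$, with $v+\ell\in I$. The point $v$ *serves* the times in $I\cap[v+\ell,v+\ell+g)$. Its candidate threshold and trial misses are
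$$x_v=\widehat Q_{v,m}(p),\qquad Z_{v,i}=\mathbf 1\{R_{v+i}>x_v\}.$$
Define a check profile for $0\le i<\ell$ and an audit profile for $0\le i<n$ by
$$w_i^{\rm c}=h+\epsilon i,\qquad 
w_i^{\rm a}=\begin{cases}(h-\epsilon i)_+&\text{for }\mathcal P_{\rm dep},\\ \epsilon(\ell-|i-\ell|)_+&\text{for }\mathcal P_{\rm ind}.\end{cases}$$

The procedure applies two tests to the trial misses. The *check* uses $(Z_{v,i})_{i<\ell}$ and may issue a *veto*. The *audit* uses only those $Z_{v,i}$ with $w_i^{\rm a}>0$ and may raise an *alarm*. Both tests must be monotone: adding misses never removes a veto or an alarm.

> **Algorithm 1: Audited conformal prediction in one epoch**
>
> **Input:** $p,h,g,m$; a check; an audit; fallback thresholds $\hat q_t$.
>
> For each grid point $v$:
> 1. At time $v$, compute $x_v$ and start recording its trial misses.
> 2. At time $v+\ell$, *accept* $v$ if it is not vetoed and no grid point $v'\le v-n$ of this epoch has raised an alarm.
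> 3. At each time $t$ served by $v$, set $q_t=\min\{x_v,\hat q_t\}$ if $v$ is accepted, and $q_t=\hat q_t$ otherwise.
> 4. At time $v+n$, apply the audit to $v$, whether or not it was accepted.

Apart from the fallback, Algorithm 1 looks back at most $2|I|\le t^\beta$ steps. The remote past enters through one bit, which records whether an alarm has occurred.

**Lemma 4.1.** Let $\phi$ be the probability of no veto when the inputs of the check are independent Bernoulli$(p+w_i^{\rm c})$ variables. Let $\chi>0$ be the probability of an alarm when the inputs of the audit are independent Bernoulli$(p+w_i^{\rm a})$ variables. Under every process in the class,
$$\mathbb P\big(G_t(x_v)>\alpha\text{ for some accepted }v\text{ and some }t\text{ served by }v\big)\le\Big\lceil\frac ng\Big\rceil\frac\phi\chi.$$

This is a finite-sample bound, and it does not grow with the length of the epoch. The number of grid points in a union bound is replaced by $\lceil n/g\rceil/\chi$.

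The audit profiles explain why the two classes differ. An independent process is committed to each climb in advance, so the audit can use the whole ascent and descent. A dependent process can turn back at any moment. Once it has reached height $h$, however, it cannot avoid the descent from $h$.

### 4.2 Lower Bounds by Planting Excursions

Fix levels $(p_t)$ and a continuous IID law $P$ with survival function $G$. In each late epoch, now choose $p\in(0,\alpha)$ and $\epsilon\in(0,1-\alpha)$ with $p\le\min_{t\in I}p_t$ and $\epsilon\le\min_{t\in I}\epsilon_t$. Put
$$\ell=\Big\lfloor\frac{\alpha-p}{\epsilon}\Big\rfloor+1,\qquad x=\sup\{y:G(y)\ge p\}.$$
Then $G(x)=p$ and $\alpha<p+\epsilon\ell<1$. Under $P$, the event $\nu_t\ge p_t$ implies $q_t\le x$.

A *block* consists of consecutive times $s,\dots,s+2\ell$. Within a block, let
$$\xi_i=\frac{\mathbf 1\{R_{s+i}>x\}-p}{p(1-p)}.$$
Let $J\in\{1,\dots,\ell\}$ be a stopping time for $\xi_1,\xi_2,\dots$, and define the predictable tilts
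$$\theta_i=\epsilon\,(\min\{i,2J-i\})_+,\qquad 0\le i\le 2\ell.$$
To *plant an excursion* is to draw each $R_{s+i}$ with conditional density $1+\theta_i\xi_i$ relative to its law under $P$. Then $G_{s+i}(x)=p+\theta_i$.

Two tilted laws are at total variation distance $|\theta-\theta'|$, and $\theta_0=\theta_{2\ell}=0$. Planting in any fixed collection of disjoint blocks, each inside an epoch, therefore gives a process in $\mathcal P_{\rm dep}$. If $J\equiv\ell$, the process is in $\mathcal P_{\rm ind}$. The likelihood ratios of the excursion and of an uninterrupted ascent of $i$ steps are
$$L=\prod_{i=0}^{2\ell}(1+\theta_i\xi_i),\qquad L_i=\prod_{j=1}^i(1+\epsilon j\xi_j).$$

**Lemma 4.2.** Suppose that $\ell=o(|I|)$. Suppose also that there are constants $\rho\in[1,2]$ and $\eta\in(0,1)$, and numbers $\pi\in(0,1)$ and $u>0$ depending on the epoch, such that

1. $(|I|/\ell)\,\pi^\rho\,\mathbb E_PL^\rho\to0$;
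2. $P(J=\ell,\ L_{\ell-1}\ge u)\to1$;
3. $\ell/(\pi u)\le T^{1-\eta}$ for large $T$.

Then $(p_t)$ is excluded for $\mathcal P_{\rm dep}$. If $J\equiv\ell$, it is also excluded for $\mathcal P_{\rm ind}$.

Condition (1) makes it undetectable to plant a fraction $\pi$ of the blocks. By Condition (2), a planted climb looks ordinary with probability at least about $u$. Condition (3) says that there are enough such climbs to cause a failure. None of the conditions depends on $G$.

## 5 Discussion

Under a known drift bound, the per-step guarantee with a non-vanishing miscoverage rate breaks down at drift of order $1/\log t$ (Theorem 3.1). For regularly varying drift below this scale, with $\gamma<3/2$, Theorem 4.1 gives its exact first-order price. Since (1) controls every average of $\nu_t$, our procedures also meet the running and rolling goals of Fang (2026) for all window rules at once, including fixed windows. They do so within the drift class, whereas the guarantees of that paper need no assumption.

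Several questions remain. First, validity is non-asymptotic, but our efficiency statements are asymptotic. The initial abstention period may be long, and we have not studied it numerically. Second, the lower bounds are stated for non-randomized procedures that threshold a score. Third, we have not determined the best constant level when $\epsilon_t\log t\to c\in(0,\infty)$, or the best constant in Part (3) of Theorem 4.1.

## A Derivations

### A.1 Derivation of Inequality (3)

Let $W_1,W_2,\dots$ be IID uniform variables on $[0,1]$, independent of the process and its filtration. Put
$$U_t=G_t(R_t)+W_t\{G_t(R_t-)-G_t(R_t)\},\qquad \mathcal G_t=\mathcal F_t\vee\sigma(W_1,\dots,W_t).$$
This is the randomized probability integral transform (Rüschendorf, 2009), applied conditionally. Thus $U_t$ is uniform, $\mathcal G_t$-measurable and independent of $\mathcal G_{t-1}$. If $R_t\le x$, then $U_t\ge G_t(x)$. If $R_t>x$, then $U_t\le G_t(x)$. Hence, simultaneously for all $x$,
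$$\mathbf 1\{U_t<G_t(x)\}\le\mathbf 1\{R_t>x\}\le\mathbf 1\{U_t\le G_t(x)\}. \tag{A.1}$$

Let $d=\sum_{s=t-m+1}^t\epsilon_s$. For $t-m\le s<t$, (2) and (A.1) place $\mathbf 1\{R_s>x\}$ between $\mathbf 1\{U_s<G_t(x)-d\}$ and $\mathbf 1\{U_s\le G_t(x)+d\}$. By Massart (1990), the empirical distribution function of $m$ IID variables deviates from the true one by more than $y$ in supremum norm with probability at most $2\exp(-2my^2)$. Taking $y=\sqrt{\log t/m}$ gives $\sup_x|\widehat G_{t,m}(x)-G_t(x)|\le\omega_{t,m}$ with probability at least $1-2t^{-2}$. Finally, $q=\widehat Q_{t,m}(p)$ satisfies $\widehat G_{t,m}(q)\le p\le\widehat G_{t,m}(q-)$, which gives (3).

### A.2 Derivation of a Tail Estimate

Let $\Lambda\to\infty$, and let $w$ be nonnegative vectors with $\max_iw_i\to0$ and squared Euclidean norm $\|w\|^2\asymp\Lambda$. Let $B_i$ be independent Bernoulli variables whose means tend to $\alpha$ uniformly. Put
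$$H=\frac{\sum_iw_i(B_i-\mathbb EB_i)}{\sigma\|w\|\sqrt{2\Lambda}}.$$
For fixed real $s$, the coefficients of the $B_i$ in $s\Lambda H$ tend to zero uniformly. A second-order expansion of each cumulant generating function gives $\Lambda^{-1}\log\mathbb E\exp(s\Lambda H)\to s^2/4$.

When such a limit is finite and differentiable on $\mathbb R$, the Gärtner–Ellis theorem (Dembo and Zeitouni, 1998, Theorem 2.3.6) gives a large deviation principle with speed $\Lambda$, whose rate is the Legendre transform of the limit. Here the rate is $y^2$. Therefore, whenever $y_T\to y>0$,
$$\mathbb P(\pm H>y_T)=\exp\{-(y^2+o(1))\Lambda\}, \tag{A.2}$$
and the same holds with $\ge$ in place of $>$.

### A.3 Derivation of the Constants

For $r>\kappa$, define positive numbers $\mu_{\rm c},\mu_{\rm a}$ by
$$(\mu_{\rm c}^2,\mu_{\rm a}^2)=\begin{cases}(r-\lambda/4,\ \lambda/4)&\text{for }\mathcal P_{\rm dep},\\ (r,\ 2r)&\text{for }\mathcal P_{\rm ind}.\end{cases}$$
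We claim that
$$\mu_{\rm c}^2-(\sqrt\lambda-\mu_{\rm a})_+^2>1-\lambda. \tag{A.3}$$
For $\mathcal P_{\rm dep}$, this reads $r>1-\lambda/2$. For $\mathcal P_{\rm ind}$, the left side is strictly increasing in $r$, so it suffices to check equality at $r=\kappa_{\rm ind}$.

- If $\lambda\le2/3$, then $2\kappa_{\rm ind}\ge\lambda$, so the positive part vanishes and the left side is $1-\lambda$.
- If $\lambda>2/3$, then $s=\sqrt{\kappa_{\rm ind}}$ satisfies $2s^2<2/3<\lambda$ and $s^2-2\sqrt{2\lambda}\,s+1=0$. Hence $s^2-(\sqrt\lambda-\sqrt2\,s)^2=1-\lambda$.

For the lower bound, we need a number $\rho\in[1,2]$ with
$$\kappa_{\rm ind}=\frac{\rho-\lambda}{\rho(2\rho-1)}. \tag{A.4}$$
If $\lambda\le2/3$, take $\rho=1$. Otherwise take $\rho=\lambda+\sqrt{\lambda^2-\lambda/2}\in(1,2)$, which solves $2\rho^2-4\lambda\rho+\lambda=0$. Then $(\rho-\lambda)(4\rho-1)=\rho(2\rho-1)$, and $4\rho-1=(\sqrt{2\lambda}+\sqrt{2\lambda-1})^2=1/\kappa_{\rm ind}$.

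## B Proofs

### B.1 Proof of Lemma 4.1

Let $E_v$ be the event that no grid point $v'\le v-n$ has raised an alarm and that
$$G_v(x_v)\ge p+h\quad\text{for }\mathcal P_{\rm dep},\qquad G_{v+\ell}(x_v)\ge p+\epsilon\ell\quad\text{for }\mathcal P_{\rm ind}.$$
In both cases $E_v\in\mathcal F_{v-1}$. For $\mathcal P_{\rm ind}$, this uses that $G_{v+\ell}$ is deterministic.

First, suppose that $v$ is accepted and that $G_t(x_v)>\alpha$ at a time $t$ served by $v$. By (2), for $0\le i\le\ell$,
$$G_{v+i}(x_v)>\alpha-\epsilon(\ell+g-i)\ge p+h+\epsilon i.$$
Thus $E_v$ holds. By (A.1), $Z_{v,i}\ge\mathbf 1\{U_{v+i}<p+w_i^{\rm c}\}$ for $i<\ell$. Since the check is monotone, it would not veto these smaller inputs either. That event has probability $\phi$ and is independent of $\mathcal G_{v-1}$. The probability in the lemma is therefore at most $\phi\sum_v\mathbb P(E_v)$.

Second, let $A_v$ be the event that the audit raises an alarm on the inputs $\mathbf 1\{U_{v+i}<p+w_i^{\rm a}\}$. It has probability $\chi$ and is independent of $\mathcal G_{v-1}$. Hence
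$$\chi\sum_v\mathbb P(E_v)=\mathbb E\,\#\{v:E_v\cap A_v\text{ holds}\}.$$

Let $v'$ be the first grid point counted on the right, if there is one. Suppose that a grid point $v\ge v'+n$ exists, so that the drift is at most $\epsilon$ throughout $[v',v'+n)$. Then $E_{v'}$ and (2) give $G_{v'+i}(x_{v'})\ge p+w_i^{\rm a}$ whenever $w_i^{\rm a}>0$. By (A.1) and monotonicity, $v'$ raises an actual alarm, so $E_v$ fails. All counted points therefore lie in $[v',v'+n)$, and there are at most $\lceil n/g\rceil$ of them. ∎

### B.2 Proof of Lemma 4.2

Fix a valid procedure with look-back exponent $\beta$.

*Step 1: an undetectable mixture.* Let $N=\lfloor|I|/(2\ell+1)\rfloor-1$. For an offset $a\in\{0,\dots,2\ell\}$, place $N$ consecutive blocks starting at $T+a$. They all lie in $I$. Mark each block independently with probability $\pi$, and plant an excursion in each marked block. Let $Q$ be the joint law of the marks and the scores.

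Under $Q$, the scores have density $\prod_{j\le N}\{1+\pi(L^{(j)}-1)\}$ relative to $P$, where the $L^{(j)}$ are IID copies of $L$ under $P$. For $y\ge-1$, we have $(\sqrt{1+y}-1)^2\le\min\{|y|,y^2\}\le|y|^\rho$. Since $\mathbb E_PL=1$ and $|L-1|^\rho\le L^\rho+1$,
$$1-\mathbb E_P\sqrt{1+\pi(L-1)}\le\tfrac12\pi^\rho\,\mathbb E_P|L-1|^\rho\le\pi^\rho\,\mathbb E_PL^\rho.$$
The Hellinger affinity of the two score laws is thus at least $1-N\pi^\rho\mathbb E_PL^\rho$. By Condition (1), their total variation distance is $o(1)$, uniformly in $a$.

*Step 2: the first failure.* Let $t_j$ be the centre of block $j$, and put
$$B_j=\{J^{(j)}=\ell,\ L_{\ell-1}^{(j)}\ge u,\ q_{t_j}\le x\},\qquad F_j=B_j\cap\{\text{block }j\text{ is marked}\}.$$
Given the marks, the scores follow a process in the class. On $F_j$, that process has $\nu_{t_j}\ge p+\epsilon\ell>\alpha$. Validity therefore gives $f:=Q(\bigcup_jF_j)\le\delta$.

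Let $\Gamma_j\in[0,1]$ be the $P$-probability of $B_j$ given the scores before block $j$. The event $B_j$ is determined before time $t_j$. On it, the likelihood ratio accumulated by the excursion before $t_j$ is $L_{\ell-1}^{(j)}\ge u$. Given the earlier scores and marks, $F_j$ thus has $Q$-probability at least $\pi u\Gamma_j$. By Step 1,
$$Q\Big(F_j\setminus\bigcup_{i<j}F_i\Big)\ge\pi u\,(\mathbb E_Q\Gamma_j-f)\ge\pi u\,\{P(B_j)-f-o(1)\}.$$
The left sides sum to $f$. With Condition (2), we obtain
$$\sum_{j\le N}P(q_{t_j}\le x)\le(\delta+o(1))N+\frac f{\pi u}.$$

Let $f_I$ be the largest value of $f$ over the offsets. As $a$ varies, the centres are distinct and cover all but $O(\ell)=o(|I|)$ times in $I$. Summing over $a$ and using Condition (3) gives
$$\sum_{t\in I}P(\nu_t\ge p_t)\le(\delta+o(1))|I|+3f_IT^{1-\eta}. \tag{B.1}$$

*Step 3: limited look-back.* For large $D$, the epochs that start in $[D,2D)$ end before $3D$ and have length at least $D^\beta/\log(2D)$. Group them by their index modulo $\lceil5\log D\rceil$. Two epochs in the same group are separated by more than $\lceil(3D)^\beta\rceil$ steps.

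Apply Step 1 independently in all epochs of one group, each with its maximizing offset. The event $\bigcup_jF_j$ of an epoch depends only on its marks, its scores and at most $\lceil(3D)^\beta\rceil$ preceding scores, which are unmodified. These events are therefore independent and have probabilities $f_I$.

Validity gives $\prod_I(1-f_I)\ge1-\delta$, so that $\sum_If_I\le-\log(1-\delta)$ within each group. Summing over the groups and over dyadic $D$ shows that $\sum_If_I=O(\log^2\tau)$ over all late epochs that start by time $\tau$. By (B.1),
$$\sum_{t\le\tau}P(\nu_t\ge p_t)\le(\delta+o(1))\tau+O(\tau^{1-\eta}\log^2\tau).$$
Dividing by $\tau$ completes the proof. ∎

### B.3 Proof of Theorem 3.1

Since $\mathcal P_{\rm ind}\subseteq\mathcal P_{\rm dep}$, it suffices to prove Part (1) for $\mathcal P_{\rm ind}$ and Part (2) for $\mathcal P_{\rm dep}$.

**Part (1).** By monotonicity in $p$, we may assume $p<\alpha$. We apply Lemma 4.2 with $J\equiv\ell$. In both cases below, $\ell\asymp\log T=o(|I|)$.

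*Case 1: $c<\infty$ and $(1-\beta)c\ge\psi(\alpha)$.* Take $\epsilon=\min_{t\in I}\epsilon_t\sim c/\log T$, and let $\mathrm{kl}$ denote the Bernoulli relative entropy. Under $P$, $\log L_{\ell-1}$ is a sum of independent, uniformly bounded terms with means $-\mathrm{kl}(p,p+\epsilon i)$. By Chebyshev's inequality,
$$\frac{\log L_{\ell-1}}{\log T}\to-\frac Kc\quad\text{in probability},\qquad K=\int_p^\alpha\mathrm{kl}(p,s)\,ds.$$
For $s\ge p$, $\mathrm{kl}(p,s)<\mathrm{kl}(0,s)=-\log(1-s)$. Hence $K<\psi(\alpha)\le(1-\beta)c$. Choose $\eta>0$ with $K/c<1-\beta-2\eta$. All three conditions hold with $\rho=1$, $\pi=T^{-\beta}$ and $u=T^{-(1-\beta-2\eta)}$.

*Case 2: $c=\infty$.* We may take $\epsilon=c'/\log T$ for any fixed $c'$. On every path, $L\le p^{-2\ell}$ and $L_{\ell-1}\ge(1-\alpha)^\ell$. For large $c'$, these bounds give $\mathbb E_PL^2\le\max L\le T^{1/4}$ and $L_{\ell-1}\ge T^{-1/4}$. All three conditions hold with $\rho=2$, $\pi=T^{-2/3}$, $u=T^{-1/4}$ and $\eta=1/13$.

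**Part (2).** We may assume $c>0$. If $c=0$, replace $\epsilon_t$ by $\max\{\epsilon_t,\psi(\alpha)/(2\log t)\}$, which enlarges both the class and the set of stable processes. As $h\downarrow0$,
$$\psi_h:=h\log h-\int_{2h}^\alpha\log\{1-(1-h)s\}\,ds\to\psi(\alpha).$$
Fix $h\in(0,\alpha/2)$ with $\psi_h>(1-\beta)c$. For a constant $p\in(0,h/2)$ chosen below, run Algorithm 1 with $g=1$, $m=\lceil9p^{-2}\log(2T)\rceil$ and $\hat q_t=\infty$. Here $\epsilon\sim c/\log T$. The two tests are:

- veto if more than $h/\epsilon$ of the first $\ell$ trials are misses;
- alarm if at least $h^2/(8\epsilon)$ of the first $\lfloor h/(2\epsilon)\rfloor$ trials are misses.

*Validity.* The audited trials have $w_i^{\rm a}\ge h/2$, so $\chi\to1$ by Chebyshev's inequality. Markov's inequality, applied to $h$ raised to the number of misses, gives
$$\phi\le h^{-h/\epsilon}\prod_{i<\ell}\{1-(1-h)(p+h+\epsilon i)\}\le T^{-\psi_h/c+o(1)}.$$
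Since $n=O(\log T)$, the bounds of Lemma 4.1 are summable over the epochs by (4). They do not depend on the process. Abstaining until a sufficiently late epoch therefore gives a valid procedure.

*Efficiency.* Under a stable process, apply (3) with $\epsilon'_t$ at each grid point, and add the drift over $n$ further steps. Since $\epsilon_t\sim\epsilon$ uniformly for $|t-T|\le2|I|$, with probability $1-O(1/T)$,
$$|G_{v+i}(x_v)-p|\le\sqrt{\log(2T)/m}+o\big((m+n)\epsilon\big)\quad\text{for all grid points }v\text{ and }0\le i<n. \tag{B.2}$$
For our choice of $m$, the right side is eventually at most $p/2$. On this event, (A.1) gives $Z_{v,i}\le\mathbf 1\{U_{v+i}\le2p\}$.

These larger inputs cause an alarm at a given grid point with probability at most $2^{h/(2\epsilon)}(2p)^{h^2/(8\epsilon)}$. Choose $p$ so small that this is eventually at most $T^{-2}$. They cause a veto with probability $o(1)$ by Chebyshev's inequality, because $2p\ell\le\alpha h/\epsilon$. Hence, with probability tending to one, the grid point serving $t$ is accepted and $\nu_t\ge p/2$. The constant level $p/2$ is attainable. ∎

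### B.4 Proof of Theorem 4.1

Put $\Delta=\Delta_T$, $\Lambda=(1-2\gamma/3)\log T$ and $k=\Delta/\epsilon_T$. By regular variation, $\epsilon_t\sim\epsilon_T$ and $\Delta_t\sim\Delta$ uniformly for $|t-T|\le2|I|$. Moreover,
$$k\Delta^2=6\sigma^2\Lambda,\qquad k=T^{2\gamma/3+o(1)},\qquad \frac{|I|}k=e^{(\lambda+o(1))\Lambda},\qquad T^{1-\beta}=e^{(1-\lambda)\Lambda}. \tag{B.3}$$
Since $\Delta\to0$, we also have $k/\log T\to\infty$.

**Part (1).** Let $r=b^3<\kappa$. In Lemma 4.2, take $p=\min_{t\in I}(\alpha-b\Delta_t)$ and $\epsilon=\min_{t\in I}\epsilon_t$, so that $\ell\sim bk=o(|I|)$. Define
$$V_i=\sum_{j=1}^i\frac{(\epsilon j)^2}{p(1-p)},\qquad M_i=2\log L_i+V_i.$$
By (B.3), $V_\ell\sim2r\Lambda$. Under $P$, the increments of $M_i$ are independent, with means $O((\epsilon i)^3)$ and variances $O((\epsilon i)^2)$. Over $i\le\ell$, the absolute means sum to $O(\Delta\Lambda)=o(\Lambda)$ and the variances sum to $O(\Lambda)$. Kolmogorov's maximal inequality gives
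$$\max_{i\le\ell}|M_i|/\Lambda\to0\quad\text{in probability}. \tag{B.4}$$

For a small $\zeta>0$, set
$$u=e^{-(r+\zeta)\Lambda},\qquad \pi=e^{-(1-r-2\zeta)\Lambda}.$$
Then $P(L_{\ell-1}\ge u)\to1$ by (B.4). Also $\ell/(\pi u)=T^{1+o(1)}e^{-\zeta\Lambda}$, which gives Condition (3). It remains to choose $J$ with $P(J=\ell)\to1$ and to verify Condition (1).

*The class $\mathcal P_{\rm ind}$.* Take $J\equiv\ell$ and $\rho$ as in (A.4). For $\theta\to0$,
$$\log\mathbb E_P(1+\theta\xi_1)^\rho=\frac{\rho(\rho-1)\theta^2}{2p(1-p)}+O(\theta^3).$$
Summing over the ascent and the descent gives $\mathbb E_PL^\rho=\exp\{(2r\rho(\rho-1)+o(1))\Lambda\}$. The logarithm of the quantity in Condition (1), divided by $\Lambda$, therefore tends to
$$\lambda-\rho+r\rho(2\rho-1)+2\rho\zeta.$$
By (A.4) and $r<\kappa_{\rm ind}$, this is negative for small $\zeta$.

*The class $\mathcal P_{\rm dep}$.* Let $J$ be the first $i\in\{1,\dots,\ell\}$ with $M_i>\zeta\Lambda$, and let $J=\ell$ if there is none. By (B.4), $P(J=\ell)\to1$. After step $J$, the tilts are $\epsilon(J-1),\dots,\epsilon,0$. For large $T$, we have $L_J\le2L_{J-1}$, so that
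$$\mathbb E_P[L^2\mid\xi_1,\dots,\xi_J]=L_J^2\prod_{j=1}^{J-1}\Big\{1+\frac{(\epsilon j)^2}{p(1-p)}\Big\}\le4e^{M_{J-1}}\le4e^{\zeta\Lambda}.$$
With $\rho=2$, the quantity in Condition (1) is at most $\exp\{(\lambda-2+2r+5\zeta+o(1))\Lambda\}$. Since $r<1-\lambda/2$, it tends to zero for small $\zeta$. Lemma 4.2 now proves Part (1).

**Parts (2) and (3).** Choose $b_0\in(\kappa^{1/3},b)$ and put $r=b_0^3$. Run Algorithm 1 with
$$p=\alpha-b_0\Delta,\qquad g=\lceil k/\log T\rceil,\qquad m=\lceil Ak\rceil,$$
where $A$ is a constant chosen below. Take $h=(\lambda/4)^{1/3}\Delta$ for $\mathcal P_{\rm dep}$ and $h=0$ for $\mathcal P_{\rm ind}$. In the first case, $h<b_0\Delta$ because $r>1/2$.

The fallback is $\hat q_t=\widehat Q_{t,m_t}(\alpha-\omega_{t,m_t})$ with $m_t=\lceil\Delta_t/\epsilon_t\rceil=o(t^\beta)$. Since $\omega_{t,m_t}=O(\Delta_t)$, it is well defined and finite for large $t$. The procedure has look-back exponent $\beta$.

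For a profile $w$, let
$$S_v(w)=\frac{\sum_iw_i(Z_{v,i}-p)}{\sigma\|w\|\sqrt{2\Lambda}}.$$
With Bernoulli$(p+w_i)$ inputs, its mean is $\|w\|/(\sigma\sqrt{2\Lambda})$. By (B.3), a ramp of slope $\epsilon$ between the heights $s_1\Delta$ and $s_2\Delta$ has squared norm $(s_2^3-s_1^3+o(1))\,2\sigma^2\Lambda$. Since $g=o(k)$, the means for $w^{\rm c}$ and $w^{\rm a}$ tend to the numbers $\mu_{\rm c}$ and $\mu_{\rm a}$ of Appendix A.3.

By (A.3), we can choose $\zeta\in(0,\mu_{\rm c})$ so small that
$$(\mu_{\rm c}-\zeta)^2-y^2>1-\lambda,\qquad\text{where }y=(\sqrt\lambda-\mu_{\rm a})_++\zeta. \tag{B.5}$$
The two tests are:

- veto if $S_v(w^{\rm c})>\zeta$;
- alarm if $S_v(w^{\rm a})>\mu_{\rm a}+y$.

*Validity and Part (3).* By (A.2),
$$\phi=\exp\{-((\mu_{\rm c}-\zeta)^2+o(1))\Lambda\},\qquad \chi=\exp\{-(y^2+o(1))\Lambda\}.$$
Also $n/g=O(\log T)$. By (B.3), (B.5) and (4), the bounds of Lemma 4.1 are summable over the epochs.

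Let the procedure abstain before the start $t_0$ of a late epoch, chosen so that the remaining bounds and $\sum_{t\ge t_0}2t^{-2}$ add up to at most $\delta$. With probability at least $1-\delta$, all accepted candidates and all fallback thresholds then have miscoverage at most $\alpha$ when they are used. This proves validity. On the same event, if the $G_t$ are continuous, (3) gives $\nu_t\ge G_t(\hat q_t)\ge\alpha-2\omega_{t,m_t}$ for all $t\ge t_0$. Since $q_t\le\hat q_t<\infty$ for $t\ge t_0$, Part (3) follows.

*Efficiency.* Fix $\eta>0$ with $b_0+\eta<b$ and $\eta\sqrt{6b_0}<\zeta/2$. Under a stable process, (B.2) holds with probability $1-O(1/T)$ by the same argument as before. Its right side is $O(\Delta/\sqrt A)+o(\Delta)$, where the constant in the first term depends only on $\alpha$ and $\gamma$. Choose $A$ so large that the right side is eventually at most $\eta\Delta$.

On this event, $Z_{v,i}\le\mathbf 1\{U_{v+i}\le p+\eta\Delta\}$. With these larger, independent inputs, the Cauchy–Schwarz inequality and $n\sim2b_0k$ bound the mean of either statistic by
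$$\frac{\eta\Delta\sqrt n}{\sigma\sqrt{2\Lambda}}\to\eta\sqrt{6b_0}<\frac\zeta2.$$
By (A.2), these inputs cause a veto at a given grid point with probability $o(1)$. Since $\mu_{\rm a}+y\ge\sqrt\lambda+\zeta$, they cause an alarm there with probability at most $\exp\{-((\sqrt\lambda+\zeta/2)^2+o(1))\Lambda\}$. The epoch has $e^{(\lambda+o(1))\Lambda}$ grid points, so the probability of any alarm tends to zero.

Hence, with probability tending to one, the grid point $v$ serving $t$ is accepted and
$$\nu_t\ge G_t(x_v)\ge\alpha-(b_0+\eta)\Delta\ge\alpha-b\Delta_t.$$
This proves Part (2). ∎

### B.5 Proof of Proposition 4.1

Use the construction in the proof of Part (1) of Theorem 4.1 with $\beta=1$ and $J\equiv\ell$. Choose $\zeta$ with $b^3+\zeta<1$, so that $u\ge1/T$. The derivation of (B.4) did not use $b^3<\kappa$, so $P(L_{\ell-1}\ge u)\to1$ still holds.

All but a vanishing fraction of the times $t$ are centres of a block inside their epoch. For such $t$, let $B_t$ be the event that $q_t\le x$ and that $L_{\ell-1}\ge u$ in this block. Planting this block alone gives a process in $\mathcal P_{\rm ind}$ under which $\nu_t>\alpha$ with probability at least $uP(B_t)\ge P(B_t)/t$.

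By assumption, $\sum_tP(B_t)/t<\infty$, and Kronecker's lemma gives $\tau^{-1}\sum_{t\le\tau}P(B_t)\to0$. Since $P(\nu_t\ge\alpha-b\Delta_t)\le P(B_t)+o(1)$, the claim follows. ∎
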